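# A Dichotomy for Subprocess-Constrained MDPs with One Risk-Sensitive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A subprocess-constrained Markov decision process bounds the expectation of the onward discounted cost $C$ after every reachable history. For one cost and a fixed discount factor, Gan and Mandal compute a policy with reward loss $\epsilon$ and constraint violation $\delta$ in time polynomial in the input size, $1/\epsilon$ and $1/\delta$. We determine how far this result extends when the bounds apply to $\mathbb E[u(C)]$ for a loss function $u$. For a fixed rational discount factor and a fixed Lipschitz, efficiently computable $u$, a deterministic scheme of this kind exists **if and only if $u$ is a polynomial** on the range of $C$. The proof uses no complexity assumption.

We also find tight bounds for two standard losses. Let $n$ be the input size plus $1/\epsilon+1/\delta$. The best deterministic running time is $2^{\Theta(\log^{3/2}n)}$ for entropic risk and $2^{\Theta(\log^2 n)}$ for expected budget overrun. The second lower bound also holds for chance constraints and for conditional value-at-risk.

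## 1 Introduction

A constrained Markov decision process (CMDP) limits the expected cost seen from the initial state. Subprocess-constrained MDPs (S-CMDPs), introduced by Gan and Mandal (2026), impose such a limit after every history that the policy can reach. Their value-set iteration (VSI) algorithm shows that this stronger requirement remains tractable. The policy carries a promised reward and a promised cost, and the algorithm searches a two-dimensional grid of promises.

Safety requirements often concern more than the mean. An operator may bound the probability of exceeding a budget, the expected size of the overrun, or an exponential penalty on the cost. If such a bound is imposed only at the initial state, efficient approximation is still possible: one records the accumulated cost in the state and solves a CMDP. Subprocess constraints and risk constraints are therefore each tractable separately. We ask whether they are tractable together.

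### 1.1 Our Work and Contributions

We keep a single cost and a fixed rational discount factor, and require $\mathbb E[u(C)\mid h]\le\theta(s)$ after every reachable history $h$ ending in $s$. The loss $u(x)=x$ gives the original model. Our lower bounds concern deterministic algorithms that receive the accuracy as part of the input.

- We prove **an unconditional dichotomy**. Among Lipschitz, efficiently computable losses, exactly the polynomials admit a fully polynomial bicriteria approximation scheme (Theorem 9).

- We give **matching upper and lower bounds** for standard losses (Theorems 8 and 10). Approximate feasibility is complete for $\mathrm{DTIME}(2^{O(\log^{3/2}n)})$ when $u(x)=e^{\beta x}$ with rational $\beta\neq0$. It is complete for $\mathrm{DTIME}(2^{O(\log^2n)})$ when $u(x)=\max\{x,0\}$, and no Lipschitz, efficiently computable loss is harder.

- We extend the second bound to **chance constraints and conditional value-at-risk (CVaR)**. For chance constraints, with both the budget and the probability relaxed, we prove completeness. For CVaR we prove only the lower bound.

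The source of hardness is that different earlier histories view the same future cost at different scales and offsets. Unless $u$ is a polynomial, arbitrarily many of these views are linearly independent. One cost can then force a policy to maintain many registers, on which we run an alternating Turing machine.

### 1.2 Related Work

The linear case is well understood. In addition to the scheme of Gan and Mandal (2026), which adapts the VSI framework of Gan and Majumdar (2025), Zhang, Cheng and Conitzer (2022) study equivalent constraints under the name of participation constraints. They give an exact polynomial algorithm for finite horizons and an algorithm polynomial in $\log(1/\epsilon)$ for discounted problems. Our upper bounds use the greatest-fixed-point method of VSI, with cost distributions as promises.

Risk criteria evaluated at the initial state are commonly handled by state augmentation (Bäuerle and Rieder, 2014; Haskell and Jain, 2015; McMahan, 2025). Chow and Pavone (2013) constrain a nested risk measure, which has a scalar recursion by definition. Our constraints apply to the law of the whole onward cost at every history.

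The closest characterization is due to Rowland et al. (2019). They show that a finite family of expectation statistics has an exact Bellman recursion only if it spans the same space as the first few moments, up to constants. This explains why polynomials are easy. It gives no lower bound on running time, and indeed all the losses in our dichotomy are tractable when only the initial state is constrained.

Our proof borrows two further ideas. Unconditional time bounds obtained from games and hierarchy theorems appear in Adachi, Iwata and Kasai (1984). Our treatment of shifts and dilations of a nonpolynomial function follows the differentiation and smoothing arguments in the universal approximation theorem of Leshno et al. (1993), and in the theory of translation-invariant spaces (Anselone and Korevaar, 1964).

## 2 The Risk-Sensitive S-CMDP Model

Fix a rational $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$ and $I=[-H,H]$. Fix also a bounded measurable *loss* $u:I\to\mathbb R$. Implicit constants may depend on $\gamma$ and $u$.

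An instance $(S,A,s_0,p,r,c,\theta)$ has finite state and action sets, an initial state, a transition kernel, rewards and costs in $[-1,1]$, and thresholds $\theta(s)$. The available actions may depend on the state. All data are rational, with total bit length $N$. Policies may be randomized and history-dependent.

For a history $h$ ending at time $t$ in state $s_h$, the onward cost is $C_h=\sum_{i\ge0}\gamma^i c(s_{t+i},a_{t+i})\in I$. A policy $\pi$ is *$\delta$-feasible* if
$$
\mathbb E_\pi[u(C_h)\mid h]\le\theta(s_h)+\delta\qquad\text{whenever }\mathbb P_\pi(h)>0.
$$
It is *feasible* if this holds with $\delta=0$. It is *$(\epsilon,\delta)$-optimal* if it is $\delta$-feasible and no feasible policy exceeds its expected discounted reward by more than $\epsilon$. In inputs, $1/\epsilon$ and $1/\delta$ are integers greater than $1$.

An *approximation scheme* is a deterministic algorithm that, on any instance with a feasible policy, computes $h\mapsto\pi(h)$ for some $(\epsilon,\delta)$-optimal $\pi$. It is *fully polynomial* if its running time is polynomial in $N$, $1/\epsilon$, $1/\delta$ and $|h|$.

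We call $u$ *regular* if it is Lipschitz and can be evaluated to within $1/R$ at any rational $x\in I$ in time polynomial in $R$ and the bit length of $x$. After dividing by a fixed integer, we assume $|u|\le1$.

**Definition 1 (Gap problem).** The input of $\mathrm{Gap}(u)$ is an instance together with $1/\delta$ in unary. The task is to distinguish instances that have a feasible policy from instances that have no $\delta$-feasible policy.

Any approximation scheme solves $\mathrm{Gap}(u)$. Set all rewards to zero, and add an unconstrained initial state with two actions. One enters the given instance and earns reward $1$. The other leads to an unconstrained sink. A $(1/2,\delta)$-optimal policy enters with probability at least $1/2$ on yes-instances, and with probability $0$ on no-instances. It therefore suffices to prove lower bounds for $\mathrm{Gap}(u)$.

## 3 Why Is One Cost Enough?

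Suppose that a random payment $X$ is made $j$ steps after some history, and that all other costs are deterministic. The constraint at that history involves $\mathbb E\,u(a+\gamma^jX)$, for an offset $a$ that the instance controls. If several such functions of $X$ are linearly independent, their expectations can be adjusted separately.

Our instances proceed in rounds of alternating parity $\sigma\in\{0,1\}$, with $m$ constraints per round. A payment must send one signal to the constraints of its own round and another to those of the preceding round. The following definition records what this requires.

**Definition 2 (Frame).** A *frame* of width $m$ and integer condition bound $K$ consists of the following rational data:

- a center $z$ and a radius $\rho>0$ with $(1-\gamma)|z|+2\rho\le1$;
- for each parity $\sigma$, offsets $a_{\sigma,1},\dots,a_{\sigma,m}$ and points $x_{\sigma,0},\dots,x_{\sigma,2m}$, all in $[-\rho,\rho]$.

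For $1\le j\le m$, put
$$
f_{\sigma,j}(x)=u(z+a_{\sigma,j}+\gamma^{j+1}x),\qquad
g_{\sigma,j}(x)=u(z+a_{1-\sigma,j}+\gamma^{j+m+2}x).
$$
Let $M_\sigma$ be the square matrix whose rows evaluate $1,f_{\sigma,1},\dots,f_{\sigma,m},g_{\sigma,1},\dots,g_{\sigma,m}$ at the points $x_{\sigma,i}$. We require both matrices to be invertible, with $\|M_\sigma^{-1}\|\le K$ in the $\ell_\infty$ operator norm.

**Lemma 1.** *If $u$ is continuous and is not a polynomial on $I$, then it has a frame of every width.*

For tight bounds we must also control $K$.

**Lemma 2.** *A frame of width $m$ can be computed in time polynomial in $m$, with*

1. *$K=2^{O(m)}$ for $u(x)=\max\{x,0\}$ and for $u(x)=\mathbf 1[x>0]$;*
2. *$K=2^{O(m^2)}$ for $u(x)=e^{\beta x}$, where $\beta\ne0$ is a fixed rational.*

*In case 1, every argument of $u$ that occurs in $M_0$ or $M_1$ has absolute value greater than $1/K$.*

A frame lets us prescribe $2m$ expectations at once. Put $\alpha=1/(2K(2m+1))$.

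**Lemma 3.** *Let $0<\zeta\le\alpha$. Given the entries of $M_\sigma$ to within $\zeta$, one can compute in polynomial time rationals $\bar f_{\sigma,j},\bar g_{\sigma,j}$ with the following property. For any rational $y,y'\in[-\alpha,\alpha]^m$, one can compute in polynomial time a rational distribution $\Lambda_\sigma(y,y')$ on the points $x_{\sigma,i}$ under which, for all $j$,*
$$
|\mathbb E f_{\sigma,j}-\bar f_{\sigma,j}-y_j|\le\zeta,\qquad
|\mathbb E g_{\sigma,j}-\bar g_{\sigma,j}-y'_j|\le\zeta .
$$

## 4 Simulating Games: Promises as Memory

### 4.1 Sweep Games

A *sweep game* has $k$ registers with values in $\Sigma=\{0,1/B,\dots,(B-1)/B\}$ and a finite set of *labels*. Each label has a level in $\{1,\dots,k\}$ and a list of *instructions*. A label with an empty list is *dead*. An instruction $\iota$ has the level of its label, and two values $\mathrm{old}(\iota),\mathrm{new}(\iota)\in\Sigma$. At level $i<k$ it has one successor label, of level $i+1$. At level $k$ it has one or two successor labels, of level $1$.

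The players are Prover and Refuter. Prover chooses the initial register contents, and play starts at a given label $\ell_0$ of level $1$. At a label of level $i$, Prover must pick an instruction $\iota$ such that register $i$ contains $\mathrm{old}(\iota)$. The register is set to $\mathrm{new}(\iota)$, and Refuter picks a successor label. Prover wins if play continues forever. A *sweep* is a block of moves at levels $1,\dots,k$.

**Lemma 4.** *Fix an alternating Turing machine with one binary work tape, at most two moves per configuration, and no infinite branches. Suppose that it uses at most $kt$ cells on an input of length $n$. One can construct a sweep game with $k$ registers and $B=2^t$ that Prover wins if and only if the machine accepts. The construction takes time $O((nkB)^{c_0})$ for an absolute constant $c_0$.*

### 4.2 The Instance

The MDP will store the current instruction but not the register contents. In most trajectories, a round ends with the policy reporting one random register, after which the process stops. With a small probability $q$, another round begins instead. The constraints compare what the policy *would report* in consecutive rounds.

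Take a frame of width $m=2k$, and set
$$
\tau=\frac1{8B^2},\qquad \eta=\frac{\tau}{24k^2},\qquad q=\frac{\alpha\eta}{10k},\qquad \delta=\zeta=q^2 .
$$
Constraint $j$ concerns register $\lceil j/2\rceil$. Let $\psi_j(b)=-b$ for odd $j$, and $\psi_j(b)=b^2$ for even $j$.

**States and transitions.** The initial state is $\mathsf{choose}(\ell_0,0)$.

- At $\mathsf{choose}(\ell,\sigma)$, the policy picks an instruction $\iota$ of $\ell$ and moves to $\mathsf{check}(\iota,\sigma,m)$. If $\ell$ is dead, a single action leads to an absorbing sink.

- Each $\mathsf{check}(\iota,\sigma,j)$ has a single action. For $j>1$ it leads to $\mathsf{check}(\iota,\sigma,j-1)$. For $j=1$ it leads with probability $1-q$ to $\mathsf{exit}(\iota,\sigma,i)$, where $i$ is a uniformly random register. With probability $q$ it leads to $\mathsf{choose}(\ell',1-\sigma)$, where $\ell'$ is a uniformly random successor of $\iota$.

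- At $\mathsf{exit}(\iota,\sigma,i)$, the actions are pairs $(b^{\rm in},b^{\rm out})$. If $i$ is the level of $\iota$, the only action is $(\mathrm{old}(\iota),\mathrm{new}(\iota))$. Otherwise the actions are $(b,b)$ for $b\in\Sigma$. The next state is $\mathsf{pay}(x)$ with $x\sim\Lambda_\sigma(y,y')$, where
$$
y_j=-\alpha q\,\psi_j(b^{\rm out}),\qquad y'_j=\alpha\,\psi_j(b^{\rm in})\qquad\text{if }\lceil j/2\rceil=i,
$$
and $y_j=y'_j=0$ otherwise.

- Each $\mathsf{pay}(x)$ leads to the sink.

**Costs.** Define a potential by $\phi(\mathsf{check}(\iota,\sigma,j))=a_{\sigma,j}$ and $\phi=0$ elsewhere. All successors of a state $s$ have the same potential, say $\phi'(s)$. The cost at $s$ is $(1-\gamma)z+\phi(s)-\gamma\phi'(s)$, with $x$ added if $s=\mathsf{pay}(x)$. These costs lie in $[-1,1]$. If a trajectory reaches $\mathsf{pay}(x)$ exactly $t$ steps after $h$, the sum telescopes to
$$
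C_h=z+\phi(s_h)+\gamma^t x. \tag{1}
$$

**Thresholds.** We set
$$
\theta(\mathsf{check}(\iota,\sigma,j))=(1-q)\bar f_{\sigma,j}+q(1-q)\bar g_{1-\sigma,j}+2q^2 .
$$
The states of dead labels have threshold $-2$, so no $\delta$-feasible policy reaches them. All other states have the vacuous threshold $1$.

**Lemma 5.** *Let $u$ be measurable with $|u|\le1$, and suppose it has a frame of width $2k$. If Prover wins the game, the instance has a feasible policy. If the instance has a $\delta$-feasible policy, Prover wins. Moreover, $1/\delta=O(k^8B^4K^2)$.*

The difficulty is that a $\delta$-feasible policy may blur its reports slightly in every round, while the simulated computation can last far longer than $1/\delta$ rounds. However, each sweep makes the policy commit to an exact value for every register. We show that, with positive probability, a sweep reads all registers correctly and removes the accumulated error. Positive probability suffices because the constraints hold at *every* reachable history.

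## 5 Value-Set Iteration over Cost Distributions

We now turn to upper bounds. Let $u$ be regular, with integer Lipschitz bound $L\ge1$. Let $T$ be the least integer with $2HL\gamma^T\le\delta/4$, and put $\xi=\delta/(16(T+1))$. We write $\mu(f)=\int f\,d\mu$.

A *test of age $j$* is a function $x\mapsto u(o+\gamma^jx)$ on $I$ with $|o|\le H(1-\gamma^j)$. It describes how a constraint imposed $j$ steps earlier views the current onward cost.

**Definition 3 (Test system).** A *test system* assigns a set $F_j(s)$ of tests of age $j$ to each state $s$ and each $0\le j\le T$. We require $F_0(s)=\{u\}$ and, for $j<T$,
$$
f\in F_j(s),\ \ p(s'\mid s,a)>0\quad\Longrightarrow\quad f(c(s,a)+\gamma\,\cdot)\in F_{j+1}(s').
$$
The system has *dimension at most $D$* if, for every $s$ and every distribution $\mu$ on $I$, some distribution with at most $D+1$ atoms agrees with $\mu$ to within $\xi/2$ on all tests at $s$.

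We use two kinds of system. The *full* system contains every test at every state. A *tracking* system contains one explicitly given test for each state and age.

**Lemma 6.** *Suppose we are given a full or tracking system of dimension at most $D\ge1$. In time $\mathrm{poly}(N,1/\epsilon,|h|)\cdot(DL/\delta)^{O(D)}$, one can either report correctly that no feasible policy exists, or compute $\pi(h)$ for a fixed $(\epsilon,\delta/2)$-optimal policy $\pi$.*

**Lemma 7.** *The full system has dimension $O(1)$ if $u$ is a polynomial, and $O(\sqrt{\log(1/\delta)})$ if $u(x)=e^{\beta x}$. Every tracking system has dimension at most $T+1$.*

Recording the last $T$ rounded costs in the state always gives a tracking system. This yields the following result.

**Theorem 8.** *Fix a rational $\gamma\in(0,1)$ and a regular loss $u$. There is an approximation scheme with running time $\mathrm{poly}(N,1/\epsilon,|h|)\cdot W$, where*

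1. *$W=\mathrm{poly}(1/\delta)$ if $u$ is a polynomial;*
2. *$W=2^{O(\log^{3/2}(1/\delta))}$ if $u(x)=e^{\beta x}$;*
3. *$W=2^{O(\log^2(L/\delta))}$ in general.*

*The same bounds hold for $\mathrm{Gap}(u)$.*

## 6 The Dichotomy and Tight Bounds

By Lemmas 1 and 5, a nonpolynomial loss can simulate any fixed number of registers. The exponent of the reduction does not depend on that number, so a fully polynomial scheme would decide all of $\mathrm P$ within a single polynomial time bound.

**Theorem 9 (Dichotomy).** *Fix a rational $\gamma\in(0,1)$ and a regular loss $u$. A deterministic fully polynomial approximation scheme exists if and only if $u$ is a polynomial on $I$. If $u$ is not a polynomial on $I$, then $\mathrm{Gap}(u)$ has no deterministic polynomial-time algorithm.*

The condition bound determines how many registers fit at accuracy $1/\mathrm{poly}(n)$. By Lemma 2, we can fit $\Theta(\log n)$ registers of $\log n$ bits for the overrun loss, and $\Theta(\sqrt{\log n})$ for the exponential loss. These counts match the dimensions in Lemma 7.

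We define two further gap problems, again with $1/\delta$ in unary.

- For *chance constraints*, feasibility means $\mathbb P(C_h>0\mid h)\le\theta(s_h)$ at every reachable $h$. The relaxed condition is $\mathbb P(C_h>\delta\mid h)\le\theta(s_h)+\delta$.
- For *CVaR constraints* at a fixed rational level $\omega\in(0,1)$, we replace $\mathbb E[u(C_h)\mid h]$ in Section 2 by
$$
\min_t\big\{t+\omega^{-1}\,\mathbb E[\max\{C_h-t,0\}\mid h]\big\}.
$$

Write $\mathsf Q_a=\mathrm{DTIME}(2^{O(\log^an)})$, where $n$ is the input length.

**Theorem 10.** *Fix a rational $\gamma\in(0,1)$. Under polynomial-time many-one reductions:*

1. *$\mathrm{Gap}(e^{\beta x})$ is $\mathsf Q_{3/2}$-complete for every fixed rational $\beta\ne0$.*
2. *$\mathrm{Gap}(\max\{x,0\})$ and the gap problem for chance constraints are $\mathsf Q_2$-complete.*
3. *The gap problem for CVaR constraints is $\mathsf Q_2$-hard.*

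*No deterministic algorithm solves the problem in item 1 in time $2^{o(\log^{3/2}n)}$, or any problem in items 2 and 3 in time $2^{o(\log^2n)}$.*

## 7 Conclusion

Among regular losses, the fully polynomial guarantee for S-CMDPs extends from the mean to polynomials and no further. For the overrun and exponential losses, value-set iteration over distributions is optimal among deterministic algorithms, up to a constant factor in the exponent.

We have not proved a matching upper bound for CVaR. Our algorithm mixes continuation laws, and mixing need not preserve a CVaR bound. It would also be interesting to find the corresponding dichotomy for undiscounted finite horizons, where earlier histories see shifts of the cost but no dilations.

## A Omitted Proofs

### A.1 Proofs in Section 3

The $2m$ *scales* $\gamma^{j+1}$ and $\gamma^{j+m+2}$, for $1\le j\le m$, are distinct and at least $\gamma^{2m+2}$.

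**Proof of Lemma 1.** It suffices to make the $2m+1$ functions of each parity linearly independent on $[-\rho,\rho]$. Independent functions have an invertible evaluation matrix at some choice of points, and by continuity these points can be taken rational.

*Case 1: $u$ is $C^\infty$ on $(-H,H)$.* Since $u$ is not a polynomial, $u^{(2m)}$ has no zero on some open interval. By Rolle's theorem, each lower derivative has finitely many zeros there. Hence there is a rational $z\in(-H,H)$ with $u^{(l)}(z)\ne0$ for $l=1,\dots,2m$. Take $\rho=(1-(1-\gamma)|z|)/2$, and set all offsets to zero.

Let $t_1,\dots,t_{2m}$ be the scales, and suppose that $w_0+\sum_i w_i u(z+t_ix)$ vanishes on $[-\rho,\rho]$. Differentiating $l$ times at $0$ gives $\sum_iw_it_i^l=0$ for $l=1,\dots,2m$. This Vandermonde system forces $w_1=\dots=w_{2m}=0$, and then $w_0=0$.

*Case 2: some $z^*\in(-H,H)$ has no neighborhood on which $u$ is $C^\infty$.* Choose a rational $\rho>0$ with $(1-\gamma)|z^*|+3\rho\le1$. Put $b=\gamma^{2m+2}\rho/2$ and $J=(-b,b)$, and choose a rational $z$ with $|z-z^*|<b$. For $a\in J$ and a scale $t$, let $u_{a,t}(x)=u(z+a+tx)$. Since $|z+a-z^*|<t\rho$, no $u_{a,t}$ is $C^\infty$ on $(-\rho,\rho)$.

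Let $V\subset C[-\rho,\rho]$ be a finite-dimensional subspace, $t$ a scale, and $J'\subseteq J$ a nonempty open interval. We claim that $u_{a,t}\notin V$ for some $a\in J'$. Suppose otherwise. Since $V$ is closed, it contains $\int\chi(a)u_{a,t}\,da$ for every smooth density $\chi$ compactly supported in $J'$. These averages are smooth in $x$. They converge uniformly to $u_{a_0,t}$ as $\chi$ concentrates at $a_0\in J'$. The elements of $V$ that are smooth on $(-\rho,\rho)$ form a finite-dimensional, hence closed, subspace. So $u_{a_0,t}$ is smooth, a contradiction.

Let $G$ be the set of pairs $(a,a')\in J^m\times J^m$ for which the functions
$$
1,\qquad u_{a_j,\gamma^{j+1}},\qquad u_{a'_j,\gamma^{j+m+2}}\qquad(1\le j\le m)
$$
are independent. Applying the claim to one coordinate at a time shows that $G$ is dense. It is open by continuity. Therefore $G\cap\{(a,a'):(a',a)\in G\}$ is open and nonempty. Any rational point of this set gives the offsets for the two parities. ∎

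**Proof of Lemma 2.** Take $z=0$ and $\rho=1/2$, with the same data for both parities. Normalizing $u$ changes $K$ by only a constant factor.

*Item 1.* Let $a_j=-\gamma^{2j+m+2}/2$. The arguments of $u$ in $f_j$ and $g_j$ are, respectively,
$$
\gamma^{j+1}\big(x-\gamma^{j+m+1}/2\big)\qquad\text{and}\qquad\gamma^{j+m+2}\big(x-\gamma^j/2\big).
$$
Their zeros are distinct numbers $\gamma^l/2$ with $1\le l\le2m+1$. List the zeros as $t_1<\dots<t_{2m}$, and order the nonconstant rows accordingly. Put $\kappa=(1+1/\gamma)/2$, $x_0=0$ and $x_i=\kappa t_i$. Then $t_i<x_i<t_i/\gamma\le1/2$, so the matrix is upper triangular. Every argument has absolute value at least $2^{-O(m)}$.

For the indicator, all entries on and above the diagonal equal $1$, so the inverse has norm $2$. For $\max\{x,0\}$, consider the block obtained by deleting row and column $0$. Divide each row by its scale and column $l$ by $t_l$. The entries then lie in $[0,\kappa]$, and the diagonal entries equal $\kappa-1$. Back substitution bounds the norm of the inverse by $2^{O(m)}$. Undoing the scalings and restoring the all-ones row preserves a bound of this form. Finally, enlarge $K$, still within $2^{O(m)}$, to obtain the last assertion of the lemma.

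*Item 2.* Take zero offsets and $x_i=i/(4m)$. The matrix is a Vandermonde matrix with nodes $e^{\beta t/(4m)}$, where $t$ is $0$ or a scale. The nodes are bounded, and any two differ by at least $2^{-O(m)}$. The entries of the inverse are coefficients of Lagrange basis polynomials of degree $2m$. Their absolute values are therefore at most $2^{O(m^2)}$. ∎

**Proof of Lemma 3.** Let $\widetilde M$ be the rational approximation of $M_\sigma$, with the all-ones row kept exact. Then $\|\widetilde M-M_\sigma\|\le(2m+1)\zeta\le1/(2K)$, so $\|\widetilde M^{-1}\|\le2K$. Let $\Lambda^0$ be the uniform probability vector, and define
$$
(1,\bar f_\sigma,\bar g_\sigma)=\widetilde M\Lambda^0,\qquad
\Lambda_\sigma(y,y')=\Lambda^0+\widetilde M^{-1}(0,y,y').
$$
The perturbation has sum zero, and its entries have absolute value at most $2K\alpha=1/(2m+1)$. Thus $\Lambda_\sigma(y,y')$ is a probability vector. It has exactly the desired expectations when they are computed with $\widetilde M$. Replacing $\widetilde M$ by $M_\sigma$ changes each by at most $\zeta$. ∎

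### A.2 Proofs in Section 4

**Proof of Lemma 4.** Register $i$ holds the $i$th block of $t$ work cells. The first sweep offers only instructions with $\mathrm{old}=\mathrm{new}=0$, which forces an all-zero initial tape. Each later sweep simulates one move.

A label records the level, the machine state, both head positions, a bit chosen by Refuter, and a flag saying whether the current sweep has made its move. If the flag is unset and the current block contains the work head, the instructions apply a move and set the flag. For each block value, they offer all legal moves at an existential state, and the move selected by Refuter's bit at a universal state. All other instructions leave the block unchanged. At level $k$, the flag is cleared and Refuter chooses a new bit.

Labels with a rejecting machine state are dead. Labels with an accepting state copy the registers forever. Prover therefore wins exactly when the machine accepts. There are $O(nk^2t)$ labels, each with $O(B)$ instructions. ∎

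**Proof of Lemma 5.** The bound on $1/\delta$ follows from the definitions. Consider any policy that never reaches a dead label.

*What the constraints measure.* A *round history* is a reachable history $h$ ending in some $\mathsf{check}(\iota,\sigma,m)$. Let $(b_i^{\rm in}(h),b_i^{\rm out}(h))$ be the random action that the policy takes if this round exits at register $i$. Let $h'$ be the next round history, conditioned on this round not exiting. For $i=\lceil j/2\rceil$, define
$$
\Delta_j(h)=\mathbb E\big[\psi_j(b_i^{\rm in}(h'))\mid h\big]-\mathbb E\big[\psi_j(b_i^{\rm out}(h))\mid h\big].
$$

Let $h^j$ be the unique extension of $h$ within this round that ends at $\mathsf{check}(\iota,\sigma,j)$. By (1), there are three possibilities from $h^j$:

- With probability $1-q$, this round exits. Payment occurs after $j+1$ steps, and the loss is $f_{\sigma,j}(x)$.
- With probability $q(1-q)$, the next round exits. Payment occurs after $j+m+2$ steps, and the loss is $g_{1-\sigma,j}(x)$.
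- With probability $q^2$, neither round exits. The loss lies in $[-1,1]$.

An exit selects register $i$ with probability $1/k$. Lemma 3 with $\zeta=q^2$ therefore gives
$$
\Big|\,\mathbb E[u(C_{h^j})\mid h^j]-\theta(s_{h^j})+2q^2-\frac{\alpha q(1-q)}{k}\Delta_j(h)\Big|\le2q^2. \tag{2}
$$

*Completeness.* Let the policy follow a winning strategy of Prover and report the true register contents at exits. It never reaches a dead label. The contents after one instruction equal the contents before the next, so every $\Delta_j(h)$ is zero. By (2), the policy is feasible.

*Soundness.* Let the policy be $\delta$-feasible. It never reaches a dead label, and (2) gives
$$
\Delta_j(h)\le\frac{5kq}{\alpha(1-q)}\le\eta .
$$
For $b\in\Sigma$, put $d_i^{\rm in}(h,b)=\mathbb E[(b_i^{\rm in}(h)-b)^2\mid h]$, and define $d_i^{\rm out}$ in the same way. We have $(x-b)^2=x^2+2b(-x)+b^2$ with $0\le b\le1$. The two constraints for register $i$ thus imply
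$$
\mathbb E\big[d_i^{\rm in}(h',b)\mid h\big]\le d_i^{\rm out}(h,b)+3\eta. \tag{3}
$$
If the instruction at $h$ does not have level $i$, then $d_i^{\rm in}(h,b)=d_i^{\rm out}(h,b)$.

All probabilities below refer to the Markov chain $h\mapsto h'$ of round histories. Consider a sweep $h_1,\dots,h_k$ with instructions $\iota_1,\dots,\iota_k$. Call it *clean* if
$$
Z:=\sum_{i=1}^k d_i^{\rm out}(h_k,\mathrm{new}(\iota_i))\le\tau .
$$
We have $d_i^{\rm out}(h_i,\mathrm{new}(\iota_i))=0$. Condition on $h_i$ and apply (3) $k-i$ times. Summing over $i$ gives $\mathbb EZ\le3k^2\eta=\tau/8$. By Markov's inequality, whatever happened before the sweep,
$$
\mathbb P(\text{the sweep is not clean})\le1/8. \tag{4}
$$

Now suppose that the preceding sweep was clean, ended at $h_0$, and wrote the values $b_1,\dots,b_k$. Applying (3) $i$ times from $h_0$ gives
$$
\mathbb E\big[(\mathrm{old}(\iota_i)-b_i)^2\mid h_0\big]\le d_i^{\rm out}(h_0,b_i)+3i\eta .
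$$
The sum over $i$ is at most $9\tau/8$. Distinct elements of $\Sigma$ differ by at least $1/B$, so
$$
\mathbb P(\mathrm{old}(\iota_i)\ne b_i\text{ for some }i\mid h_0)\le9B^2\tau/8=9/64. \tag{5}
$$

The failure probabilities in (4) and (5) sum to less than $1/2$. Each label that Refuter can choose after $h_0$ has probability at least $1/2$. Hence, for each such label, some sweep of positive probability starts at that label, reads exactly $b_1,\dots,b_k$, and is clean.

Prover now plays as follows. By (4), some first sweep of positive probability is clean. She takes the values it reads as the initial contents and plays its instructions. After each choice of Refuter, she extends the current history by a clean sweep as above and plays its instructions. Refuter has no choices within a sweep, and every instruction reads the true register value. Play therefore continues forever. ∎

### A.3 Proofs in Section 5

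**Proof of Lemma 6.**

*Promises.* Put $R=\lceil(2HL+4D)/\xi\rceil$. Let $\mathcal N$ consist of the distributions on $I$ with at most $D+1$ atoms, whose locations are multiples of $H/R$ and whose weights are multiples of $1/R$. Then $|\mathcal N|=(DL/\delta)^{O(D)}$.

Any distribution with at most $D+1$ atoms can be rounded into $\mathcal N$ while changing each test integral by at most $(HL+2D)/R\le\xi/2$. So, at each state, every distribution on $I$ has a representative in $\mathcal N$ that agrees with it to within $\xi$ on all tests at that state.

Let $\xi'=(1-\gamma)\epsilon$. A *promise* is a pair $w=(v,\nu)$, where $\nu\in\mathcal N$ and $v$ is a multiple of $\xi'$ in $[-H-1,H+1]$. Let $\mathcal W$ assign a set of promises to each state. An *expansion* at $s$ consists of an action distribution $\bar\pi$ and, for each $(a,s')$ of positive probability, a distribution of onward promises $(v',\nu')\in\mathcal W(s')$. It *supports* $w$ *with slack $e$* if
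$$
\begin{aligned}
\nu(u)&\le\theta(s)+e,\\
v&\le\mathbb E[r(s,a)+\gamma v']+\xi',\\
\mathbb E\big[\nu'\big(f(c(s,a)+\gamma\,\cdot)\big)\big]&\le\nu(f)+e\qquad\text{for all }f\in F_j(s),\ j<T.
\end{aligned}\tag{6}
$$

*The iteration.* Represent an expansion by $\bar\pi$ and variables $Y(a,s',w')\ge0$, with $\sum_{w'\in\mathcal W(s')}Y(a,s',w')=\bar\pi(a)$ whenever $p(s'\mid s,a)>0$. Conditions (6) are linear in these variables.

We form a finite rational linear program by evaluating $u$ to within $\xi/4$ and using slack $3\xi$. For the full system, we also restrict the offsets of each age to a $\xi/(4L)$-net. Support with slack $2\xi$ implies that this program is feasible. Conversely, any solution of the program gives support with slack $4\xi$.

Start with all promises, and repeatedly delete any promise whose program is infeasible. This terminates within the stated time. If no promise remains at $s_0$, report infeasibility. Otherwise choose a remaining promise at $s_0$ with the largest $v$.

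*Feasible policies survive.* Fix a feasible policy. To each reachable history $h$, assign its onward expected reward, rounded up to a multiple of $\xi'$, and a representative of the conditional law $\mu_h$ of $C_h$. If $h'$ is the history one step later, then
$$
\mu_h(f)=\mathbb E\big[\mu_{h'}\big(f(c(s_h,a)+\gamma\,\cdot)\big)\mid h\big].
$$
Together with the Bellman equation for rewards, this shows that the assigned promises support one another with slack $2\xi$. None of them can be the first to be deleted. Hence a report of infeasibility is correct, and the chosen $v$ is at least the reward of every feasible policy.

*Surviving promises are nearly kept.* Fix a solution of the final program for each surviving pair $(s,w)$. Consider the controller that draws its action and its next promise from this solution. Let $\mu_{s,w}$ be the law of its onward cost. We claim that
$$
\mu_{s,w}(f)\le\nu(f)+\delta/4+4\xi(T-j)\qquad\text{for all }f\in F_j(s).
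$$
For $j=T$, this holds because $f$ varies by at most $2HL\gamma^T\le\delta/4$ on $I$. The step from $j+1$ to $j$ follows from the third line of (6) and Definition 3. Taking $j=0$ and using the first line of (6), we obtain
$$
\mu_{s,w}(u)\le\theta(s)+\delta/4+4\xi(T+1)=\theta(s)+\delta/2 .
$$
Iterating the second line of (6) shows that the reward is at least $v-\xi'/(1-\gamma)=v-\epsilon$.

Finally, let $\pi(h)$ be the conditional distribution of the controller's action given the state–action history $h$, with a fixed default on unreachable histories. The policy $\pi$ induces the same law on trajectories as the controller. Given $h$, the law of $C_h$ is a mixture of the laws $\mu_{s_h,w}$, so $\pi$ is $\delta/2$-feasible. The posterior over promises is obtained from $|h|$ rational matrix–vector products and one normalization. This computes $\pi(h)$ within the stated time. ∎

**Proof of Lemma 7.** By Carathéodory's theorem, the integrals of any $D$ continuous functions on $I$ can be matched exactly by a distribution with at most $D+1$ atoms. This proves the claim for tracking systems. If $u$ is a polynomial of degree at most $D$, so is every test, and it suffices to match $x,\dots,x^D$.

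For $u(x)=e^{\beta x}$, let $\nu$ match $\mu$ on the functions $e^{\beta\gamma^lx}$ for $0\le l<D$. Then $G(t)=\int e^{\beta tx}\,d(\mu-\nu)$ vanishes at $1,\gamma,\dots,\gamma^{D-1}$. For $j\ge D$, the remainder formula for polynomial interpolation gives
$$
|G(\gamma^j)|\le\frac{\max_{[0,1]}|G^{(D)}|}{D!}\prod_{l<D}|\gamma^j-\gamma^l|
\le 2e^{|\beta|H}\frac{(|\beta|H)^D}{D!}\,\gamma^{D(D-1)/2}
\le2e^{2|\beta|H}\gamma^{D(D-1)/2}.
$$
Every test is a bounded multiple of some $e^{\beta\gamma^jx}$. Hence $D=O(\sqrt{\log(1/\xi)})=O(\sqrt{\log(1/\delta)})$ suffices. ∎

**Proof of Theorem 8.** Items 1 and 2 follow from Lemmas 6 and 7, applied to the full system.

For item 3, round all costs toward zero to multiples of $1/\lceil4HL/\delta\rceil$, and raise all thresholds by $\delta/4$. Rounding changes each $u(C_h)$ by at most $\delta/4$. Thus feasible policies remain feasible, and a $\delta/2$-feasible policy of the new instance is $\delta$-feasible in the original.

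Append to the state the last $T$ rounded costs $c_{-T},\dots,c_{-1}$, initially zero. This multiplies the number of states by $(L/\delta)^{O(T)}$, and histories correspond bijectively. The offsets $o_j=\sum_{i<j}\gamma^ic_{i-j}$ define a tracking system. Since $T=O(\log(L/\delta))$, Lemmas 6 and 7 give the bound.

To solve $\mathrm{Gap}(u)$, take $\epsilon=1/2$ and accept exactly when a policy is returned. ∎

### A.4 Proofs in Section 6

We use two classical results.

- For space-constructible $s(n)\ge\log n$, every language in $\mathrm{DTIME}(2^{O(s(n))})$ is accepted by an alternating machine in space $O(s(n))$ (Chandra, Kozen and Stockmeyer, 1981). Binary encoding and a step counter put the machine in the form required by Lemma 4.
- For time-constructible $t(n)\ge n$, we have $\mathrm{DTIME}(t^3)\not\subseteq\mathrm{DTIME}(t)$ (Hartmanis and Stearns, 1965).

For regular $u$, the instance of Section 4.2 can be built in time polynomial in the size of the game, the bit length of the frame, $k$, $B$ and $K$. This includes writing $1/\delta$ in unary. The exponent depends only on the fixed algorithm for evaluating $u$.

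**Proof of Theorem 9.** If $u$ is a polynomial, apply Theorem 8. Suppose that it is not, and that $\mathrm{Gap}(u)$ is solvable in time $O(n^b)$ for an integer $b\ge1$.

Let $\mathcal L\in\mathrm P$. It has an alternating machine that uses at most $k\lceil\log_2n\rceil$ cells, for some constant $k$. By Lemma 1, $u$ has a frame of width $2k$. The frame is a finite rational object, so we hardwire it into the reduction.

Apply Lemmas 4 and 5 with $B=2^{\lceil\log_2n\rceil}$. This reduces $\mathcal L$ to $\mathrm{Gap}(u)$ in time $O(n^{c_1})$. The leading constant depends on $\mathcal L$, but the integer $c_1$ does not. Hence $\mathrm P\subseteq\mathrm{DTIME}(n^{bc_1})$, contradicting the time hierarchy theorem. The reduction in Section 2 then rules out a fully polynomial scheme. ∎

**Proof of Theorem 10.** Throughout, take $B=2^{\lceil\log_2n\rceil}$.

*Exponential and overrun losses.* Membership follows from Theorem 8. A language in $\mathsf Q_{3/2}$ gives sweep games with $k=O(\sqrt{\log n})$. For the exponential loss, Lemma 2 then gives $K=2^{O(k^2)}=n^{O(1)}$. A language in $\mathsf Q_2$ gives games with $k=O(\log n)$. For the overrun loss, Lemma 2 then gives $K=2^{O(k)}=n^{O(1)}$. In both cases, Lemma 5 provides a polynomial-time reduction.

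*Chance constraints.* Use the frame for $\mathbf 1[x>0]$ from Lemma 2, with its exact matrices. Since $\delta<1/K$, the losses $\mathbf 1[x>0]$ and $\mathbf 1[x>\delta]$ have the same matrices and produce the same instance. Apply the first assertion of Lemma 5 to the former loss and the second assertion to the latter. This proves hardness.

For membership, consider the ramp $\min\{1,\max\{x,0\}/\delta\}$. It lies between the two indicators, can be evaluated exactly, and has $L=1/\delta$. The proof of Theorem 8(3) uses only the bound $|u|\le1$, the Lipschitz constant and the evaluation of $u$. It therefore solves the problem in time $2^{O(\log^2n)}$.

*CVaR.* Start from the construction for $u(x)=\max\{x,0\}/U$, where $U=\lceil H\rceil$, using the frame of Lemma 2. Fix $\lambda\le\min\{\omega,1-\omega\}$ with $1/\lambda$ a positive integer.

Let each check state $s$ follow its usual transition only with probability $\lambda$. Otherwise it moves to a new state $\mathsf{stop}(s)$, which has cost $\phi'(s)-\phi(s)/\gamma\in[-1,1]$ and leads to the sink. In that event the onward cost from $s$ is exactly zero, because $z=0$. At every reachable history ending in a check state, we thus have
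$$
\mathbb P(C_h>0\mid h)\le\lambda\le\omega\le1-\lambda\le\mathbb P(C_h\ge0\mid h).
$$
So $t=0$ minimizes the convex function defining CVaR, and the CVaR equals $(U/\omega)\,\mathbb E[u(C_h)\mid h]$.

Now take $q=\lambda^{2m}\alpha\eta/(10k)$ and $\delta=\zeta=q^2$, and multiply each signal $y_j$ by $\lambda^m$. Consider a policy that avoids dead labels. From $\mathsf{check}(\iota,\sigma,j)$, the current round exits with probability $\lambda^j(1-q)$, and the next round exits with probability $\lambda^{j+m}q(1-q)$. The process continues past both rounds with probability at most $q^2$.

Stopping during these two rounds contributes a fixed amount $P_j$ to the expected loss. Indeed, a stop from a check state $s'$ that lies $t$ steps after $s$ gives onward cost $\phi(s)-\gamma^t\phi(s')$. Neither this cost nor the probability of stopping at that step depends on the policy, and $P_j$ can be computed exactly in polynomial time. Put
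$$
\theta_{\sigma,j}=P_j+\lambda^j(1-q)\bar f_{\sigma,j}+\lambda^{j+m}q(1-q)\bar g_{1-\sigma,j}+2q^2 .
$$
Then (2) holds with threshold $\theta_{\sigma,j}$ and with the coefficient of $\Delta_j(h)$ multiplied by $\lambda^{j+m}$.

Give check states the CVaR threshold $U\theta_{\sigma,j}/\omega$, the states of dead labels the threshold $-H-1$, and all other states the threshold $H$. If Prover wins, the truthful policy has $\Delta_j(h)=0$ and is feasible. Conversely, a $\delta$-feasible policy avoids dead labels. Its expected loss at check states is at most $\theta_{\sigma,j}+\omega\delta/U\le\theta_{\sigma,j}+q^2$, so
$$
\Delta_j(h)\le\frac{10kq}{\alpha\lambda^{2m}}=\eta .
$$
The soundness argument of Lemma 5 now applies unchanged, with $h'$ conditioned on reaching the next round. Since $m=O(\log n)$, we still have $1/\delta=n^{O(1)}$.

*Time bounds.* If a $\mathsf Q_a$-hard problem with $a\in\{3/2,2\}$ were solvable in time $2^{o(\log^an)}$, then so would be every language in $\mathsf Q_a$. This contradicts the time hierarchy theorem. ∎
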